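\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sbb}{\mathsf{b}}
\newcommand{\scc}{\mathsf{c}}

\title{\LARGE \bf Sampled Fictitious Play Needs Exponentially Many Samples per Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fictitious Play (FP) learns Nash equilibria in potential games, but the cost of one round is exponential in the number of players $n$. Sampled FP avoids this cost by best responding to $k$ random samples. Its convergence theory lets $k$ grow without bound, while implementations keep $k$ small and fixed. This paper determines how large a fixed $k$ has to be. For every $k$ we construct an open set of identical-interest games with $O(\log 2k)$ two-action players in which, with high probability and under any tie-breaking rule, Sampled FP cycles forever and infinitely often leaves some player a constant incentive to deviate. Conversely, with $n^{O(n)}\epsilon^{-8}$ samples the process eventually stays among the $\epsilon$-equilibria of every two-action identical-interest game. The required sample size is therefore exponential in $n$, like the computation that sampling was meant to replace. The obstruction is one of uniformity: in almost every potential game, every sufficiently large constant sample size gives almost sure convergence to an exact pure equilibrium.
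\end{abstract}

\section{Introduction}

Many large-scale control and optimization problems can be posed as games in which all players share one objective, and then solved by letting the players learn. The oldest rule for doing so is Fictitious Play (FP) \cite{Brown}, in which each player repeatedly best responds to the empirical distributions of the others' past actions. In potential games these distributions converge to the set of Nash equilibria (NE) \cite{MS1,MS2}. The rule is expensive, however. With $n$ players, a best response involves an expectation over exponentially many joint actions.

Sampled FP replaces this expectation by an average over $k_t$ samples in round $t$. Lambert, Epelman and Smith \cite{LES} proved convergence when $k_t$ grows like $t^\gamma$ with $\gamma>1/2$, although implementations have used as little as one sample per round \cite{CoSIGN}. Swenson, Kar and Xavier \cite{SKX} identified the unbounded growth as the main defect of the method and removed it by changing the algorithm: their variant draws one sample per round and carries a running estimate of the utilities. This leaves a basic question about the original algorithm. Is the growth needed at all, and if a constant sample size will do, how large must it be?

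There is a natural guess. An average of $k$ samples has error $O(k^{-1/2})$ whatever the number of players, so a sample size polynomial in $n$ and $1/\epsilon$ should keep the process within $\epsilon$ of equilibrium. The main contribution of this paper is to show that the guess is false by an exponential margin. We prove three results.
\begin{enumerate}
\item There are constants $c,\epsilon_0>0$ such that, for all large $n$ and \emph{every} $k\le 2^{cn}$, Sampled FP with $k$ samples leaves the set of $\epsilon_0$-equilibria infinitely often on an open set of $n$-player two-action identical-interest games. This happens with high probability from a pure initial action (Theorem~\ref{thm_lower}).
\item In every two-action identical-interest game, $n^{O(n)}\epsilon^{-8}$ samples suffice for the process to remain eventually among the $\epsilon$-equilibria. A corresponding bound holds for any number of actions (Theorem~\ref{thm_upper}).
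\item In almost every potential game, no growth is needed. Every sufficiently large constant sample size gives convergence to a pure NE, almost surely (a.s.) (Theorem~\ref{thm_generic}).
\end{enumerate}

The closest earlier work on a constant sample size is that of Kaniovski and Young \cite{KY}, which treats $2\times2$ games. The associated mean dynamics have been studied as a model of equilibrium selection \cite{OST}. Other convergence results concern different algorithms, in which players sample from a finite recent history \cite{Young}, or respond to exact expected utilities perturbed by additive noise of a fixed law \cite{HS}. Li and Tewari \cite{LT} prove a no-regret property when about half of the history is sampled. The theory of weakened FP \cite{LC} handles best-response errors that vanish, and \cite{COP} treats small persistent errors in a fixed game. To our knowledge, the dependence of the required sample size on the number of players had not been determined.

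Several ingredients of our proofs have precedents. Long induced paths in the hypercube were used in \cite{APPS} to show that exact FP can be doubly exponentially slow; exact FP still converges in those games. It is known that the maximizer of a fixed-size sample average can be badly biased \cite{HSK}. The use of linear codes to extract uniform bits goes back to \cite{CGH}. Our upper bound rests on a quantitative Sard theorem in the spirit of \cite{Yomdin}. The third result uses the regularity theory of \cite{SMK1,SMK2}, where convergence to pure NE is proved for continuous-time best-response dynamics.

Section~\ref{sec_prelim} fixes notation and Section~\ref{sec_SFP} reviews Sampled FP. Section~\ref{sec_lower} constructs the game and proves the lower bound. Section~\ref{sec_upper} proves the two positive results, and Section~\ref{sec_concl} concludes. Supporting lemmas are proved in the appendix.

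\section{Preliminaries}
\label{sec_prelim}
A game has players $N=\{1,\ldots,n\}$, $n\ge2$, finite action sets $Y_i$, and utilities $u_i$ on $Y=\prod_iY_i$. Put $M:=\sum_i|Y_i|$. It is a \emph{potential game} if there is a function $u$ such that, for each $i$, $u_i-u$ does not depend on the action of player $i$. Replacing every $u_i$ by $u$ changes neither the incentives nor the algorithm studied below. We therefore work with \emph{identical-interest} games, and normalize the common utility as $u:Y\to[0,1]$. The terms ``open'' and ``almost every'' refer to $u\in[0,1]^Y$.

Let $\Delta^n$ be the set of tuples $q=(q_1,\ldots,q_n)$ of mixed strategies. We identify $q$ with the product distribution on $Y$, and an action with the point mass on it. Let $U(q)$ be the expectation of $u$ under $q$, and define
\[
\gap_i(q):=\max_{\alpha\in Y_i}U(\alpha,q_{-i})-U(q),\qquad
\gap(q):=\max_i\gap_i(q),\qquad G(q):=\sum_i\gap_i(q).
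\]
The tuple $q$ is an $\epsilon$-equilibrium if $\gap(q)\le\epsilon$, and an NE if $\gap(q)=0$. By compactness, a sequence converges to the set of NE if and only if its gap tends to zero.

\subsection{Repeated Play}
The game is played in rounds $t=1,2,\ldots$. Player $i$ takes action $a_i(t)$ in round $t$, and her empirical distribution is $q_i(t):=\frac1t\sum_{s\le t}a_i(s)$. We write $a(t)$ and $q(t)$ for the corresponding tuples.

\section{Sampled FP}
\label{sec_SFP}
Let $\{k_t\}_{t\ge1}$ be a deterministic sequence of positive integers.

\subsection{Sampled FP Algorithm}
\noindent\emph{Initialize}\\
(i) A joint action $a(1)$ is given, and $q(1)=a(1)$.

\noindent\emph{Iterate} ($t\ge1$)\\
(ii) Test actions $\tilde a^1(t),\ldots,\tilde a^{k_t}(t)\in Y$ are drawn independently from $q(t)$.\\
(iii) Each player $i$ chooses
\[
a_i(t+1)\in\arg\max_{\alpha\in Y_i}\widehat U_i(\alpha,t),\qquad
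\widehat U_i(\alpha,t):=\frac1{k_t}\sum_{l=1}^{k_t}u(\alpha,\tilde a^l_{-i}(t)).
\]
(iv) The empirical distribution becomes $q(t+1)=q(t)+\frac1{t+1}(a(t+1)-q(t))$.

\smallskip
Ties may be broken by any rule, possibly random, that does not look at future test actions. Let $\mathcal F_t$ be the history just before the test actions of round $t$ are drawn.

\subsection{Convergence Result}
\begin{theorem}[\cite{LES}, Theorem 5]
If $k_t=\lceil Ct^\gamma\rceil$ with $C>0$ and $\gamma>1/2$, then $\gap(q(t))\to0$ a.s.\ in every identical-interest game.
\end{theorem}

To measure what a constant sample size can do, let $k^*(n,\epsilon)$ be the smallest $k$ with the following property: in every $n$-player two-action identical-interest game, every Sampled FP process with $k_t\equiv k$ satisfies $\limsup_t\gap(q(t))\le\epsilon$ a.s. Theorems~\ref{thm_lower} and~\ref{thm_upper} give absolute constants $c,C>0$ such that, for $0<\epsilon<1/1500$ and all large $n$,
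\begin{equation}
\label{eq_summary}
2^{cn}\le k^*(n,\epsilon)\le n^{Cn}\epsilon^{-8}.
\end{equation}

\section{An Exponential Lower Bound}
\label{sec_lower}

\subsection{Game Setup}
\label{sec_setup}
Fix a sample size $k\ge1$ and a failure probability $\delta\in(0,1)$. Let $T$ and $K$ be large integers that depend only on $\delta$, and put $\kappa:=Kk$. Let $r$ be an integer such that $L:=2^r$ and $d:=2(r-1)$ satisfy
\begin{equation}
\label{eq_param}
L\ge2\kappa^4,\qquad d\le\kappa^{1/4}.
\end{equation}
When $K$ is large, the smallest $r$ satisfying the first inequality also satisfies the second. In the analysis of this game, $o(1)$ denotes a quantity that tends to zero as $\kappa\to\infty$, uniformly in everything else. Such quantities are made small by the choice of $K$.

\emph{The cycle.} Let $g_0,\ldots,g_{L/2-1}$ be a cyclic Gray code, that is, a Hamiltonian cycle of the cube $\{0,1\}^{r-1}$. Define a cycle $(v_j)_{j\in\mathbb Z_L}$ in $\{0,1\}^d$ by
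\[
v_{2l}:=(g_l,g_l),\qquad v_{2l+1}:=(g_{l+1},g_l).
\]
Write $x\oplus i$ for $x$ with bit $i$ flipped, and define $i_j$ by $v_{j+1}=v_j\oplus i_j$. The cycle has three properties.
\begin{itemize}
\item[(P1)] $v_j\oplus i$ is on the cycle if and only if $i\in\{i_{j-1},i_j\}$.
\item[(P2)] Any four consecutive $i_j$ are distinct.
\item[(P3)] $(g_0,g_1)\oplus i$ is off the cycle for $i\notin\{i_0,i_1\}$.
\end{itemize}
For (P1), adjacent vertices have indices of opposite parity and share one half, and the only odd vertices sharing a half with $v_{2l}$ are $v_{2l\pm1}$. For (P2), the flips alternate between the halves and $g_{l+2}\ne g_l$. In (P3), the two halves of the vertex differ in two places.

\emph{The players.} There are three groups of two-action players.
\begin{itemize}
\item The \emph{walkers} form $d$ committees of $K$ players each and have actions $0,1$. Let $\bar x_i$ be the fraction of committee $i$ that plays $1$.
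\item The $R:=8Tr$ \emph{scramblers} choose $z\in\mathbb F_2^R$. They affect the utility only through $\omega:=\sum_lz_l\gamma_l\in\mathbb F_2^r$. The $\gamma_l$ are fixed nonzero vectors such that, for each nonzero $\chi\in\mathbb F_2^r$, the set $S_\chi:=\{l:\chi\cdot\gamma_l=1\}$ has at least $R/4$ elements.\footnote{Independent uniform nonzero vectors violate this with probability at most $2^re^{-R/8}<1$, by Hoeffding's inequality.} Let $\theta\in\mathbb Z_L$ be the image of $\omega$ under a fixed bijection that sends $0$ to $L/2$.
\item The two \emph{observers} choose $s=(s_1,s_2)\in\{-1,1\}^2$.
\end{itemize}

\emph{The utility.} Let $h_j:=-2+8j/L$ for $0\le j\le L/2$, and $h_{-j}:=h_j$. For $x\in\{0,1\}^d$ off the cycle, put $F(x,\theta,s):=0$. On the cycle, put
\[
F(v_j,\theta,s):=\frac32+\frac{(j-\theta)\bmod L}{L}+\frac{s_1s_2+h_js_1}{16}\ \in[1,3].
\]
The step $f_j:=F(v_j,\theta,s)-F(v_{j-1},\theta,s)$ satisfies
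\begin{equation}
\label{eq_step}
f_j\le 2/L\ \text{ always},\qquad f_j>0\ \text{ unless }\theta=j.
\end{equation}
Extend $F$ multilinearly to $x\in[0,1]^d$. Put $\psi(0):=0$, and choose numbers $\psi(\omega)\in(3,4)$, $\omega\ne0$, that together with $1$ are linearly independent over $\mathbb Q$. The common utility is
\[
u:=F(\bar x,\theta,s)+\psi(\omega).
\]
It takes values in $[0,7]$ and will be normalized at the end. In round $1$, each member of committee $i$ plays bit $i$ of $v_0$, the scramblers play $0$, and the observers play $1$.

\subsection{Discussion}
For fixed $\theta$ the cycle is a staircase, which rises slightly at every step except for one large drop. When $\theta$ is uniform, the rises and the drop cancel in expectation. But $k\ll L$ samples almost never place the drop at the current step, so the walkers keep seeing a rise and circle forever. The low utility off the cycle makes each committee wait until the previous one has nearly finished moving. Committees are needed only to cover small values of $k$.

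The scramblers share the utility and would like to choose a favorable $\theta$. The code prevents this. A single scrambler can only shift a variable that is already almost uniform, so sampling noise decides her action, and this in turn keeps $\theta$ almost uniform.

Each step of the walkers is an error of size only $O(1/L)$, but the cycle is long enough for the errors to add up. The walkers drag $h_j$ from $-2$ to $2$ and back. The observers play a coordination game biased by $h_j$, whose equilibria form an S-shaped curve as the bias varies. No continuous path can follow that curve while the bias increases, so an observer must be far from best responding at some point in every lap.

The game need not be tuned to $k$. For a given $r$, the same game works for every $k$ that satisfies \eqref{eq_param}.

\subsection{Main Result}
\begin{theorem}
\label{thm_lower}
For every $\delta\in(0,1)$ there is a constant $C$ with the following property. Let $k\ge1$ and $n\ge C\log(2k)$. There are a nonempty open set of $n$-player two-action identical-interest games and an initial action $a(1)$ such that, in each of these games and for every tie-breaking rule, Sampled FP with $k_t\equiv k$ satisfies
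\[
\mathbb P\Big(\limsup_{t\to\infty}\gap(q(t))\ge\tfrac1{1500}\Big)\ge1-\delta.
\]
\end{theorem}
\begin{proof}
Take the game of Section~\ref{sec_setup} with the smallest admissible $r$. It has $Kd+R+2\le C\log(2k)$ players. Add players who do not affect $u$ until there are $n$.

By Lemmas~\ref{lem_scr}, \ref{lem_start} and~\ref{lem_stage} (see appendix), with probability at least $1-\delta$ there are rounds $\kappa^{3/2}\le t_2<t_3<\cdots$ with the following property. Let $x$ be obtained by drawing a joint action from $q(t)$ and reading off the action of one uniformly chosen member of each committee. Then, for $t_j\le t<t_{j+1}$, the vertex $x$ lies in $\{v_j,v_{j+1}\}$ with probability at least $0.994$. We work on this event.

Let $\sigma_1,\sigma_2$ be the mean actions of the observers under $q(t)$, where $t_j\le t<t_{j+1}$. The part of $U(q(t))$ that depends on them is $(P\sigma_1\sigma_2+\bar h\sigma_1)/16$. Here $P\ge0.994$ is the probability that $x$ is on the cycle, and $|\bar h-h_j|\le8/L+4(0.006)$. The gap of observer $i$ is therefore $(|\lambda_i|-\sigma_i\lambda_i)/16$, where
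\[
\lambda_1:=P\sigma_2+\bar h,\qquad\lambda_2:=P\sigma_1,\qquad|\lambda_1-\sigma_2-h_j|\le0.04.
\]
Fix $m\ge1$, and suppose that $|\lambda_i|-\sigma_i\lambda_i<0.1$ for both observers throughout $t_{mL}\le t\le t_{mL+L/2}$. On this interval $h_j$ is nondecreasing and runs from $-2$ to $2$.

At the start, $\lambda_1\le-0.96$. This forces $\sigma_1<-0.89$, hence $\lambda_2<-0.88$ and $\sigma_2<-0.88$. In the same way $\sigma_2>0.88$ at the end. Since $\sigma_2$ moves by at most $2/t\le0.01$ per round, there are rounds $t'<t''$ in the interval at which $\sigma_2$ is within $0.01$ of $-1/2$ and of $1/2$, respectively. At both rounds $0.49|\lambda_2|<0.1$, so $|\sigma_1|<0.21$. Then $0.79|\lambda_1|<0.1$, so $|h_j+\sigma_2|<0.17$. Thus $h_j>0$ at $t'$ and $h_j<0$ at $t''$, a contradiction. It follows that $\gap(q(t))\ge1/160$ infinitely often.

The normalized utility $u_0:=(u+1)/9$ lies in $(0,1)^Y$, has the same Sampled FP processes, and has $\gap(q(t))\ge1/1440$ infinitely often. There are only finitely many $k$-tuples of test actions. Hence, if $u'$ is close enough to $u_0$, every sampled best response for $u'$ is also one for $u_0$. A Sampled FP process for $u'$ is then a Sampled FP process for $u_0$ under some tie-breaking rule, and the conclusion above applies to it. Finally, the gaps in the two games differ by at most $2\|u'-u_0\|_\infty$.
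\end{proof}

Some condition on $a(1)$ is unavoidable, since a process started at a strict NE never leaves it.

\section{Sufficient Sample Sizes}
\label{sec_upper}
In this section $\Lambda$ denotes the set of limit points of $\{q(t)\}$, and
\[
I:=\big[\liminf_tU(q(t)),\ \limsup_tU(q(t))\big],\qquad\delta_k:=n\sqrt{\ln M/(2k)}.
\]

\subsection{All Games}
\begin{theorem}
\label{thm_upper}
There is an absolute constant $C$ such that, in every identical-interest game, every Sampled FP process with $\liminf_tk_t\ge k$ satisfies
\[
\limsup_{t\to\infty}G(q(t))\le n^{CM}k^{-1/8}\quad\text{a.s.}
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem_limit}(a), the interior of $I$ is contained in $U(\{G\le\delta_k\})$. Lemma~\ref{lem_sard} then gives $|I|\le n^{O(M)}\sqrt{\delta_k}$. By Lemma~\ref{lem_limit}(b), $\limsup_tG(q(t))\le\delta_k+2n\sqrt{|I|}\le n^{O(M)}k^{-1/8}$.
\end{proof}

Taking $M=2n$ gives the upper bound in \eqref{eq_summary}. The theorem also shows that any $k_t\to\infty$, however slow, gives convergence to the set of NE, in line with the theory of \cite{LC}.

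The exponential cost is the cost of \emph{staying} near equilibrium. Summing \eqref{eq_drift} in the appendix shows that the average of $G(q(t))$ with weights $1/(t+1)$ is asymptotically at most $\delta_k$. Polynomially many samples therefore suffice to \emph{visit} the $\epsilon$-equilibria infinitely often.

\subsection{Almost Every Game}
The next proof uses three published results.
\begin{itemize}
\item[(R1)] \cite{SMK1,SMK2} Almost every identical-interest game has finitely many NE, and each NE $p$ is regular. This means that every action outside the support of $p$ is strictly suboptimal, and that the Hessian of $U$ at $p$ along the face spanned by the support is nonsingular.
\end{itemize}
The other two concern a bounded sequence $q(t+1)=q(t)+\frac1{t+1}(V(q(t))+\varepsilon(t+1))$, with $V$ smooth and $\varepsilon(t)$ bounded martingale differences.
\begin{itemize}
\item[(R2)] \cite[Secs.~4--5]{Benaim} The limit set is a.s.\ compact, connected, and a union of complete orbits of $\dot q=V(q)$.
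\item[(R3)] \cite{BD} Let $q^*$ be a hyperbolic zero of $V$, and let $\Pi$ be the projection onto its unstable subspace along its stable subspace. If $\liminf_t\E[\|\Pi\varepsilon(t+1)\|\mid\mathcal F_t]>0$ on the event $\{q(t)\to q^*\}$, then this event has probability zero.
\end{itemize}

\begin{theorem}
\label{thm_generic}
For almost every identical-interest game there is $k_0$ such that, for every $k\ge k_0$ and every initial action, Sampled FP with $k_t\equiv k$ converges a.s.\ to a pure NE.
\end{theorem}
\begin{proof}
A tie in step (iii) imposes one of countably many nontrivial linear equations on $u$. We may thus assume that ties never occur and that (R1) holds. Then $\beta(q):=\E[a(t+1)\mid q(t)=q]$ is a polynomial, and (R2) and (R3) apply with $V(q)=\beta(q)-q$. Constants below depend on the game but not on $k$, which is taken large.

Fix small disjoint balls around the NE. By Theorem~\ref{thm_upper} and connectedness, $\Lambda$ lies a.s.\ in the ball around a single NE $p$. Choose for each player a reference action in her support. Use coordinates $(x,z)$, where $x$ lists the entries of $q-p$ at the other support actions and $z$ lists the entries of $q$ outside the support. Let $\beta_z$ be the part of $\beta$ outside the support.

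A partial derivative of $\beta$ is a sum of $k$ differences of conditional expectations of $a(t+1)$, each conditioned on one entry of one test action. Hence $\|D\beta\|=O(k)$. Throughout the ball, actions outside the support are suboptimal by a fixed margin. Hoeffding's inequality, with or without the conditioning, therefore gives
\begin{equation}
\label{eq_off}
\|\beta_z\|\le e^{-ck},\qquad\|D\beta_z\|\le e^{-ck}
\end{equation}
for some $c>0$. Any complete orbit in the ball satisfies
\begin{equation}
\label{eq_voc}
z(0)=\int_{-\infty}^0e^\tau\beta_z(q(\tau))\,d\tau,
\end{equation}
so $\|z\|\le e^{-ck}$ on $\Lambda$.

If $p$ is pure, there are no $x$ coordinates and $\beta_z(p)=0$. Then \eqref{eq_off} and \eqref{eq_voc} give $\max_\Lambda\|z\|\le e^{-ck}\max_\Lambda\|z\|$, so $\Lambda=\{p\}$.

Suppose that $p$ is not pure, and let $H:=\nabla_x^2U(p)$. On the ball, support actions have probabilities bounded away from zero and the other actions are suboptimal by a fixed margin, so $\|\nabla_xU\|+\|z\|=O(G)$. Also $\nabla_xU=Hx+O(\|x\|^2+\|z\|)$ with $H$ nonsingular. Hence
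\[
\|x\|=O(G(q)),\qquad|U(q)-U(p)|=O(\|x\|^2+\|z\|).
\]
Lemma~\ref{lem_limit}(a) now gives $|I|=O(1/k)$, and Lemma~\ref{lem_limit}(b) gives $G=O(k^{-1/2})$ on $\Lambda$. So, for a constant $C_0$, $\Lambda$ is contained in the deterministic set
\[
B_k:=\{q\in\Delta^n:\|x\|\le C_0k^{-1/2},\ \|z\|\le e^{-ck}\}.
\]
By Lemma~\ref{lem_mixed}, the only complete orbit in $B_k$, if there is one, is a hyperbolic rest point $q^*$ at which $\E\|\Pi\varepsilon\|>0$. This expectation is continuous in $q$, so (R3) shows that $\Lambda=\{q^*\}$ has probability zero. There are finitely many NE, and the theorem follows.
\end{proof}

Since Theorem~\ref{thm_lower} holds on an open set, $k_0$ is exponential in $n$ on a set of games of positive measure.

\section{Conclusions}
\label{sec_concl}
Sampling makes one round of FP cheap, but it biases the best responses, and a small bias can accumulate along an exponentially long cycle. We showed that the constant sample size needed to keep Sampled FP near equilibrium in all two-action identical-interest games lies between $2^{cn}$ and $n^{Cn}$ at fixed accuracy. We also showed that, in almost every individual game, a constant sample size gives exact convergence. The lower bound supports the approach of \cite{SKX}: one sample per round suffices with a running estimate, while no subexponential number suffices if players best respond to fresh samples alone.

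The lower bound concerns Sampled FP and not every rule based on samples. The exponents in \eqref{eq_summary} differ by a factor $\log n$, and the power of $\epsilon$ has not been optimized. It would be interesting to know whether polynomially many samples suffice in structured classes such as congestion games.

\section*{Appendix}
Lemmas~\ref{lem_scr}--\ref{lem_stage} concern the game of Section~\ref{sec_setup}, with $k_t\equiv k$ and an arbitrary tie-breaking rule.

Let $b_l(t)$ be the mean of $(-1)^{z_l}$ under $q(t)$. Call round $t$ \emph{scrambled} if
\[
\prod_{l\in S_\chi\setminus\{l_0\}}|b_l(t)|\le L^{-2}\qquad\text{for all }\chi\ne0\text{ and all }l_0.
\]
This event belongs to $\mathcal F_t$. In a scrambled round, Fourier inversion on $\mathbb F_2^r$ shows that each value of $\omega$ has probability within $L^{-2}$ of $1/L$ under $q(t)$, even if the action of one scrambler is fixed. In particular, a given value of $\theta$ appears among the test actions with probability at most $2k/L\le\kappa^{-3}$.

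\begin{lemma}
\label{lem_scr}
If $T$ is large enough in terms of $\delta$, then with probability at least $1-\delta/2$ all rounds $t\ge2$ are scrambled.
\end{lemma}
\begin{proof}
Consider a scrambled round and a scrambler with vector $\gamma$. Let $\omega^1,\ldots,\omega^k$ be the values of $\omega$ in the test actions when her own action is set to $0$. They are independent of the sampled walkers and observers, and their joint law is within $k/(2L)$ of uniform in total variation.

Suppose for a moment that they are exactly uniform. Adding $\gamma$ to all of them reverses the sign of her estimated gain from playing $1$ instead of $0$, so this gain is symmetric. The values of $F$ that occur are rational. By the choice of $\psi$, the gain can vanish only if some $\omega^l$ equals $\omega^1+\gamma$, which has probability at most $k/L$. Under the true law, each of her actions is therefore strictly preferred with probability at least $1/2-k/L$. Thus in a scrambled round, for every scrambler $l$,
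\begin{equation}
\label{eq_fair}
\big|\E[(-1)^{a_l(t+1)}\mid\mathcal F_t]\big|\le2k/L\le1/4.
\end{equation}

All scramblers play $0$ in round $1$. They all play $1$ in round $2$, since $\psi(\gamma_l)>3$. Hence $|b_l(t)|\le1-2/t$ for $t\ge2$. Rounds $2\le t\le T$ are then scrambled, because $\exp(-2(R/4-1)/T)\le L^{-2}$.

Let $Z_l(t):=\sum_{s=3}^t\big((-1)^{a_l(s)}-\E[(-1)^{a_l(s)}\mid\mathcal F_{s-1}]\big)$. Call $l$ exceptional if $|Z_l(t)|>t/4$ for some $t\ge T$. By Azuma's inequality this has probability at most $\sum_{t\ge T}2e^{-t/32}\le\delta/16$. By Markov's inequality, with probability at least $1-\delta/2$ there are at most $R/8$ exceptional scramblers.

On this event we argue by induction on $t>T$. If rounds $2,\ldots,t-1$ are scrambled, then \eqref{eq_fair} gives $|b_l(t)|\le1/2$ for every nonexceptional $l$. Each set $S_\chi\setminus\{l_0\}$ contains at least $R/8-1\ge2r$ such indices, so round $t$ is scrambled.
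\end{proof}

We now turn to the walkers. In the notation of \emph{stage $j$}, put
\[
\sa:=i_{j-1},\qquad\sbb:=i_j,\qquad\scc:=i_{j+1},\qquad O:=\{1,\ldots,d\}\setminus\{\sa,\sbb\}.
\]
An action of a member of committee $i$ is \emph{right} if it equals bit $i$ of $v_{j+1}$, and \emph{wrong} otherwise. Let $e_i(t)$ be the empirical frequency of wrong actions, averaged over the committee. The count $W_i(t):=te_i(t)$ is nondecreasing in $t$. Let $\hat e_i$ be the fraction of wrong actions among the $\kappa$ actions of committee $i$ sampled in round $t$. Given $\mathcal F_t$, all sampled actions are independent and $\hat e_i$ has mean $e_i(t)$. A subscript $O$ denotes a sum over $i\in O$.

Draw $(x,\theta,s)$ by choosing a uniform test action of round $t$ and then a uniform member of each committee. The \emph{gain of bit $i$} is the value of $F$ with $x_i$ set right minus its value with $x_i$ set wrong. Let $D_i$ be the mean gain under this draw. By multilinearity, every member of committee $i$ estimates the advantage of her right action as $D_i/K$.

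\begin{lemma}
\label{lem_signs}
In the notation of stage $j$, the following hold.
\begin{itemize}
\item[(a)] If $\hat e_O=0$ and no test action has $\theta=j$, then $D_\sa>0$.
\item[(b)] If $\hat e_O=0<\hat e_\sa$, then $D_\sbb<0$. If $\hat e_O=\hat e_\sa=0$ and no test action has $\theta=j+1$, then $D_\sbb>0$.
\item[(c)] $D_\sa\ge1-4(\hat e_\sbb+\hat e_O)$ and $D_\scc\ge\hat e_\sbb-4\hat e_O-2/L$. For $i\in O\setminus\{\scc\}$, $D_i\ge1-4(\hat e_\sa+\hat e_O)$.
\end{itemize}
\end{lemma}
\begin{proof}
Every gain is at least $-3$, and some bit of $x$ in $O$ is wrong with probability at most $\hat e_O$. When all bits in $O$ are right, there are four possible vertices $x$. By (P1) and (P2) the gains are as follows.
\[
\begin{array}{c|c|cccc}
x&\text{wrong bits}&\sa&\sbb&\scc&i\in O\setminus\{\scc\}\\\hline
v_{j+1}&\text{none}&\ge1&f_{j+1}&-f_{j+2}&\ge1\\
v_j&\sbb&f_j&f_{j+1}&\ge1&\ge1\\
v_{j-1}&\sa,\sbb&f_j&\le-1&\ge1&\ge-3\\
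v_{j+1}\oplus\sa&\sa&\ge1&\le-1&0&\ge-3
\end{array}
\]
The zero appears because $v_{j+1}\oplus\sa$ and $v_{j+2}\oplus\sa$ are both off the cycle. All claims follow by averaging and using \eqref{eq_step}. For the first claim of (b), note that $\hat e_\sa>0$ implies $\hat e_\sa\ge1/\kappa>2/L$.
\end{proof}

Put $\eta:=10^{-3}$, $\eta_0:=\eta/30$ and $\mu_i(t):=\E[W_i(t+1)-W_i(t)\mid\mathcal F_t]$.

\begin{lemma}
\label{lem_rates}
If $K$ is large, then in every scrambled round:
\begin{itemize}
\item[(a)] $\mu_\sa\le\kappa e_O+\kappa^{-3}$;
\item[(b)] $(1-\kappa e_O)(1-\exp(-\kappa e_\sa))\le\mu_\sbb\le\kappa(e_\sa+e_O)+\kappa^{-3}$;
\item[(c)] if $e_O\le1/\kappa$, $e_\sa\le1/8$ and $e_\sbb\ge\eta_0$, then $\mu_O\le\kappa^{-3}$;
\item[(d)] if $e_O\le1/\kappa$ and $e_\sbb\le1/8$, then $\mu_\sa\le\kappa^{-3}$.
\end{itemize}
\end{lemma}
\begin{proof}
Given $\mathcal F_t$, the events $\{\hat e_i>0\}$ are independent and have probabilities between $1-\exp(-\kappa e_i)$ and $\kappa e_i$. With Lemma~\ref{lem_signs}(a),(b), this gives (a) and (b).

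By Hoeffding's inequality, $\hat e_\sa$, $\hat e_\sbb$ and $\hat e_O$ are all within $\eta_0/10$ of their means, except with probability at most $6\exp(-\eta_0^2\kappa/(50d))\le\kappa^{-3}/d$. Outside this event, Lemma~\ref{lem_signs}(c) gives $D_i>0$ for all $i\in O$ under the hypotheses of (c), and $D_\sa>0$ under those of (d).
\end{proof}

Call a round a \emph{$j$-checkpoint} if the empirical frequency with which committee $i_{j-1}$ has disagreed with $v_j$ is at most $\eta_0$, and the corresponding frequencies of the other committees sum to at most $\eta/\kappa$. In the notation of stage $j$, a $(j+1)$-checkpoint is exactly a round with
\begin{equation}
\label{eq_check}
e_\sbb\le\eta_0,\qquad e_\sa+e_O\le\eta/\kappa.
\end{equation}
Let $T_0:=\lceil\kappa^{3/2}\rceil$.

\begin{lemma}
\label{lem_start}
The probability that all rounds $t\ge2$ are scrambled and $T_0$ is not a $2$-checkpoint is $o(1)$.
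\end{lemma}
\begin{proof}
Use the notation of stage $1$, so that $W_\sa(1)=W_\sbb(1)=1$ and $W_O(1)=0$. Call round $t$ \emph{clean} if no test action has $\theta\in\{0,1,2\}$, if $\hat e_\sbb>0$, and if in addition $\hat e_\sa>0$ when $t\le\kappa^{3/4}$. Round $1$ is clean.

Consider a clean round with $W_O=0$. Lemma~\ref{lem_signs} gives $D_\sa>0$ and $D_\scc>0$. It also shows that $W_\sbb$ increases by $1$ if $\hat e_\sa>0$ and is unchanged otherwise. For $i\in O\setminus\{\scc\}$, the gain of bit $i$ is positive at $v_1$ and $v_2$. At $v_0$ it is either at least $1$ or equal to $f_0>0$. At $v_2\oplus\sa=(g_0,g_1)$ it is zero by (P3). Since $\hat e_\sbb>0$ puts mass on $\{v_0,v_1\}$, we get $D_i>0$.

Hence, if all rounds before $t$ are clean, then $W_O(t)=0$, $W_\sa(t)=1$ and $W_\sbb(t)\ge\min\{t,\kappa^{3/4}\}$. If moreover $t<T_0$ and round $t$ is scrambled, it fails to be clean with conditional probability at most $3\kappa^{-3}+2\exp(-\kappa^{1/4})$. These bounds sum to $o(1)$ over $t<T_0$.

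The expected number of rounds $t<T_0$ with $W_\sa(t)=1$ and $\hat e_\sa>0$ is at most $\sum_{t<T_0}\kappa/t=o(T_0)$. By Markov's inequality, outside a further event of probability $o(1)$ we have $e_\sbb(T_0)\le\eta_0$. Also $e_\sa(T_0)+e_O(T_0)=1/T_0\le\eta/\kappa$, which gives \eqref{eq_check}.
\end{proof}

\begin{lemma}
\label{lem_stage}
Outside an event of probability $o(1)$, the following holds whenever all rounds $t\ge2$ are scrambled. For every $j$ and every $j$-checkpoint $t_0\ge T_0$, there is a $(j+1)$-checkpoint $t_1>t_0$ such that, in the notation of stage $j$, $e_\sa+e_O\le6\eta$ throughout $[t_0,t_1]$.
\end{lemma}
\begin{proof}
A random variable $X\in[0,1]$ with mean $\mu$ satisfies $\E\exp(X-2\mu)\le1$ and $\E\exp(\mu/2-X)\le1$. Iterating these bounds and using Markov's inequality, each of the inequalities
\begin{equation}
\label{eq_conc}
\frac12\sum_{s=t'}^{t-1}\mu_i(s)-3\ln t\ \le\ W_i(t)-W_i(t')\ \le\ 2\sum_{s=t'}^{t-1}\mu_i(s)+3\ln t
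\end{equation}
fails with probability at most $t^{-3}$. Each committee has only two possible meanings of ``wrong.'' So, except with probability at most $4d\sum_{t>T_0}t^{-2}=o(1)$, \eqref{eq_conc} holds for all stages, all $i$ and all $T_0\le t'<t$. The rest of the proof is deterministic. We will use repeatedly that $\kappa d(\ln t)/t=o(1)$ for $t\ge T_0$.

At $t_0$ we have $e_\sa\le\eta_0$, $e_O\le\eta/\kappa$ and $e_\sbb\ge1/2$. Let $t_1\le\infty$ be the first later round with $e_\sbb\le\eta_0$. Since $W_\sbb$ is nondecreasing, $t_0\le2\eta_0t_1$.

\emph{The other committees stay in place.} We claim that
\begin{equation}
\label{eq_tube}
\kappa e_O(t)\le2\eta,\qquad e_\sa(t)\le5\eta\qquad(t_0\le t\le t_1).
\end{equation}
Suppose this holds before round $t$. Lemma~\ref{lem_rates}(c),(a) and \eqref{eq_conc} give
\begin{align}
W_O(t)&\le\eta t_0/\kappa+2\kappa^{-3}t+3d\ln t,\label{eq_WO}\\
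W_\sa(t)&\le\eta_0t_0+2(2\eta+\kappa^{-3})t+3\ln t,\nonumber
\end{align}
which imply \eqref{eq_tube} at round $t$. In particular $e_\sa+e_O\le6\eta$.

\emph{The stage ends.} Suppose $t_1=\infty$. Then \eqref{eq_WO} gives $\limsup e_O\le2\kappa^{-3}$. Lemma~\ref{lem_rates}(a),(b) and \eqref{eq_conc} give in turn $\limsup e_\sa\le6\kappa^{-2}$ and $\limsup e_\sbb\le18/\kappa<\eta_0$. This contradicts $t_1=\infty$.

\emph{It ends at a checkpoint.} Let $t':=\lceil t_1/2\rceil\ge t_0$ and $w:=\kappa W_\sa(t')/t_1$. For $t'\le t<t_1$ we have $\kappa e_\sa(t)\ge w$, so $\mu_\sbb(t)\ge\frac12(1-e^{-w})$ by Lemma~\ref{lem_rates}(b). There are at least $t_1/3$ such rounds, and \eqref{eq_conc} gives
\[
\eta_0t_1\ge W_\sbb(t_1)\ge\frac{t_1}{12}(1-e^{-w})-3\ln t_1.
\]
Thus $1-e^{-w}\le13\eta_0$, and $w\le26\eta_0$. In the same rounds $e_\sbb(t)\le W_\sbb(t_1)/t\le2\eta_0$. Lemma~\ref{lem_rates}(d) and \eqref{eq_conc} then give $\kappa e_\sa(t_1)\le w+o(1)$. By \eqref{eq_WO}, $\kappa e_O(t_1)\le2\eta_0\eta+o(1)$. The sum of these two bounds is at most $30\eta_0=\eta$, so \eqref{eq_check} holds at $t_1$.
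\end{proof}

The remaining lemmas use the notation of Section~\ref{sec_upper}.

\begin{lemma}
\label{lem_limit}
If $\liminf_tk_t\ge k$, then a.s.:
\begin{itemize}
\item[(a)] every interior point of $I$ equals $U(q)$ for some $q\in\Lambda$ with $G(q)\le\delta_k$;
\item[(b)] $\limsup_tG(q(t))\le\delta_k+2n\sqrt{|I|}$.
\end{itemize}
\end{lemma}
\begin{proof}
Condition on $\mathcal F_t$, with $k_t\ge k$, and write $q=q(t)$. The expectation of $\widehat U_i(a_i(t+1),t)=\max_\alpha\widehat U_i(\alpha,t)$ is at least $\max_\alpha U(\alpha,q_{-i})$. By Hoeffding's lemma, the expectation of $\max_\alpha(\widehat U_i(\alpha,t)-U(\alpha,q_{-i}))$ is at most $\delta_k/n$. So the expectation of $\sum_i(U(a_i(t+1),q_{-i})-U(q))$ is at least $G(q)-\delta_k$. Expanding the multilinear function $U$ gives, for large $t$,
\begin{equation}
\label{eq_drift}
U(q(t+1))-U(q(t))\ge\frac{G(q(t))-\delta_k}{t+1}+\zeta_t,
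\end{equation}
where $\zeta_t$ is a martingale difference of size $O(1/t)$ plus a term of size $O(1/t^2)$. The series $\sum_t\zeta_t$ converges a.s.

(a) Suppose the claim fails at an interior point $v$ of $I$. By compactness, there is a band $[v-\rho,v+\rho]$ in the interior of $I$ such that, for large $t$, $G(q(t))>\delta_k$ whenever $U(q(t))$ is in the band. The sequence $U(q(t))$ has vanishing increments and crosses the band downward infinitely often. Summing \eqref{eq_drift} over such a crossing shows that the decrease tends to zero, a contradiction.

(b) Let $\epsilon:=\limsup_tG(q(t))$, and assume $\epsilon>\delta_k$. In round $t$ each $q_i$ moves by at most $1/(t+1)$ in total variation, so $G$ changes by at most $2n^2/(t+1)$. Start from a late round at which $G$ is close to $\epsilon$, and sum \eqref{eq_drift} until the step sizes add up to $(\epsilon-\delta_k)/(2n^2)$. In the limit, this gives $|I|\ge(\epsilon-\delta_k)^2/(4n^2)$.
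\end{proof}

\begin{lemma}
\label{lem_sard}
For every $\delta>0$, the set $U(\{q\in\Delta^n:G(q)\le\delta\})$ has Lebesgue measure at most $n^{CM}\sqrt\delta$, where $C$ is an absolute constant.
\end{lemma}
\begin{proof}
We use two facts about a smooth hypersurface $Z\subset\mathbb R^\ell$ that is defined by a polynomial of degree at most $D\ge2$ and lies in a ball of radius $\rho$. First, $Z$ has at most $D(2D-1)^{\ell-1}$ connected components \cite{Milnor}. Second, each component has geodesic diameter at most $2\rho\,\nu_\ell D(4D-5)^{\ell-2}$, where $\nu_\ell=2\Gamma(\frac12)\Gamma(\frac{\ell+1}2)/\Gamma(\frac\ell2)=O(\sqrt\ell)$ \cite{DK}.

We may assume $\delta\le1/32$. For $x\in\mathbb R^M$, let $x^2$ be its entrywise square and $x_i$ the block of player $i$. For $\lambda\in\mathbb R^n$ define
\[
\Phi(x,\lambda):=U(x^2)-\sum_i\lambda_i(\|x_i\|^2-1).
\]
Its partial derivatives are $2x_{i\alpha}(U(\alpha,x_{-i}^2)-\lambda_i)$ and $1-\|x_i\|^2$. Choose a regular value $v\in(4\delta,8\delta)$ of $\|\nabla\Phi\|^2$, and let
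\[
Z:=\{(x,\lambda,\tau):\|\nabla\Phi(x,\lambda)\|^2+\tau^2=v\}.
\]
This is a smooth hypersurface of degree at most $4n$ in dimension $M+n+1\le3M$. On $Z$ we have $\|\nabla\Phi\|\le1/2$. Hence $1/2\le\|x_i\|^2\le3/2$, and then $|\lambda_i|\le(3/2)^n+1$. So $Z$ lies in a ball of radius $4^n$. Since $\|\nabla\Phi\|\le\sqrt{8\delta}$ on $Z$, the two facts show that $\Phi(Z)$ is covered by $n^{O(M)}$ intervals of length $n^{O(M)}\sqrt\delta$.

Finally, let $G(q)\le\delta$. Take $x=\sqrt q$ and $\lambda_i=\max_\alpha U(\alpha,q_{-i})$. Then $\Phi(x,\lambda)=U(q)$ and
\[
\|\nabla\Phi\|^2=4\sum_{i,\alpha}q_i(\alpha)\big(\lambda_i-U(\alpha,q_{-i})\big)^2\le4G(q)<v.
\]
Thus $U(q)\in\Phi(Z)$.
\end{proof}

\begin{lemma}
\label{lem_mixed}
In the setting of the proof of Theorem~\ref{thm_generic}, let $p$ be an NE that is not pure. For large $k$, the set $B_k$ contains at most one complete orbit of $\dot q=V(q)$. If there is one, it is a hyperbolic rest point, and $\E\|\Pi\varepsilon\|>0$ there.
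\end{lemma}
\begin{proof}
Put $\xi:=\sqrt k\,x$, and let $V_x$ be the $x$ part of $V$. Here $o(\cdot)$ refers to $k\to\infty$, uniformly on $B_k$.

\emph{The limiting derivative.} For a joint action $y$, let $X(y)$ list, for each player $i$ and each nonreference action in her support, the utility of that action against $y_{-i}$ minus the utility of her reference action. Under $q$, the mean of $X$ is $\nabla_xU(q)$. Let $S(y):=\nabla_x\ln q(y)$ be the score, which is bounded and has mean zero. At $p$ we have $\operatorname{Cov}(X,S)=H$. Since $H$ is nonsingular, so is $\Sigma:=\operatorname{Cov}(X)$.

Let $\varphi(v):=\sum_i\max\{0,\max_\alpha v_{i\alpha}\}$, and let $\bar X$ and $\bar S$ be the sums of $X$ and $S$ over the test actions, divided by $\sqrt k$. By \eqref{eq_off}, the entries of $a(t+1)$ at the nonreference support actions equal $\nabla\varphi(\bar X)$, except with exponentially small probability. Differentiating the law of the test actions gives
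\[
D_\xi V_x=\E[\nabla\varphi(\bar X)\bar S^{\top}]+o(1).
\]
Along any sequence of points of $B_k$ whose $\xi$ coordinates converge, the central limit theorem gives $(\bar X,\bar S)\Rightarrow(H\xi+Z,S')$. Here $(Z,S')$ is centered Gaussian, with $\operatorname{Cov}(Z)=\Sigma$ and $\E[S'\mid Z]=H\Sigma^{-1}Z$. The map $\nabla\varphi$ is bounded and almost everywhere continuous, and $\bar S$ is bounded in $L^2$. Therefore
\begin{equation}
\label{eq_jac}
D_\xi V_x=A(\xi)H+o(1),\qquad A(\xi):=\E[\nabla\varphi(H\xi+Z)Z^\top]\Sigma^{-1}.
\end{equation}
By Gaussian integration by parts, $A(\xi)$ is the Hessian of $v\mapsto\E\varphi(v+Z)$ at $H\xi$. The function $\varphi$ is convex and is not affine on any line, and $Z$ has a positive density. So $A(\xi)$ is positive definite, uniformly for $\|\xi\|\le C_0$.

\emph{Uniqueness.} Let $\Lambda_k$ be the union of all complete orbits in $B_k$. It is compact and invariant; assume it is nonempty. Let $\rho$ and $\rho_z$ be its diameters in the coordinates $\xi$ and $z$. By \eqref{eq_off} and \eqref{eq_voc}, $\rho_z\le e^{-ck}(\rho+\rho_z)$, so $\rho_z\le2e^{-ck}\rho$.

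Let $w$ be the difference of the $\xi$ coordinates of two orbits in $\Lambda_k$, and rescale time so that $\dot\xi=V_x$. By \eqref{eq_jac} and $\|D\beta\|=O(k)$, we have $\dot w=\bar AHw+o(\rho)$, where $\bar A$ is an average of values of $A$. Thus $Q:=w^\top Hw$ satisfies
\begin{equation}
\label{eq_Q}
\dot Q\ge c_1\|w\|^2-o(\rho^2)
\end{equation}
for a constant $c_1>0$. Where $Q$ attains its maximum or minimum on $\Lambda_k\times\Lambda_k$ we have $\dot Q=0$, and hence $\|w\|^2=o(\rho^2)$. So $Q=o(\rho^2)$ everywhere on $\Lambda_k\times\Lambda_k$.

Now start from a pair with $\|w\|=\rho$. Since $\|\dot w\|=O(\rho)$, we have $\|w\|\ge\rho/2$ for a time that does not depend on $k$. By \eqref{eq_Q}, $Q$ increases during this time by a fixed positive multiple of $\rho^2$. For large $k$ this forces $\rho=0$. Hence $\Lambda_k$ is a single rest point $q^*$.

\emph{Instability.} In the coordinates $(x,e^{ck/2}z)$, the Jacobian of $V$ at $q^*$ has off-diagonal blocks $o(1)$ and diagonal blocks $\sqrt k(AH+o(1))$ and $-\mathrm{Id}+o(1)$. The matrix $H$ is symmetric and nonsingular with zero diagonal, so it has a positive eigenvalue. Since $AH$ is similar to $A^{1/2}HA^{1/2}$, its eigenvalues are real and bounded away from zero, and one is positive. The resolvents of both diagonal blocks are uniformly bounded on the imaginary axis. The Jacobian is therefore hyperbolic and has an eigenvalue with positive real part.

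A left eigenvector $\ell$ for this eigenvalue has nonzero $x$ part, because the second diagonal block is stable. So $\ell$ is not constant on the joint actions in the support of $p$. Each of these joint actions is played with positive probability at $q^*$ when $k$ is large, since $Z$ has a positive density. Thus $\ell\Pi\varepsilon=\ell\varepsilon$ is not a.s.\ zero.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Brown} G.~W. Brown, ``Iterative solution of games by fictitious play,'' in \emph{Activity Analysis of Production and Allocation}. Wiley, 1951, pp. 374--376.
\bibitem{MS1} D.~Monderer and L.~S. Shapley, ``Fictitious play property for games with identical interests,'' \emph{J. Econ. Theory}, vol.~68, pp. 258--265, 1996.
\bibitem{MS2} D.~Monderer and L.~S. Shapley, ``Potential games,'' \emph{Games Econ. Behav.}, vol.~14, pp. 124--143, 1996.
\bibitem{LES} T.~J. Lambert~III, M.~A. Epelman, and R.~L. Smith, ``A fictitious play approach to large-scale optimization,'' \emph{Oper. Res.}, vol.~53, pp. 477--489, 2005.
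\bibitem{CoSIGN} S.-F. Cheng, M.~A. Epelman, and R.~L. Smith, ``CoSIGN: A parallel algorithm for coordinated traffic signal control,'' \emph{IEEE Trans. Intell. Transp. Syst.}, vol.~7, pp. 551--564, 2006.
\bibitem{SKX} B.~Swenson, S.~Kar, and J.~Xavier, ``A computationally efficient implementation of fictitious play for large-scale games,'' arXiv:1506.04320, 2015.
\bibitem{KY} Y.~M. Kaniovski and H.~P. Young, ``Learning dynamics in games with stochastic perturbations,'' \emph{Games Econ. Behav.}, vol.~11, pp. 330--363, 1995.
\bibitem{OST} D.~Oyama, W.~H. Sandholm, and O.~Tercieux, ``Sampling best response dynamics and deterministic equilibrium selection,'' \emph{Theor. Econ.}, vol.~10, pp. 243--281, 2015.
\bibitem{Young} H.~P. Young, ``The evolution of conventions,'' \emph{Econometrica}, vol.~61, pp. 57--84, 1993.
\bibitem{HS} J.~Hofbauer and W.~H. Sandholm, ``On the global convergence of stochastic fictitious play,'' \emph{Econometrica}, vol.~70, pp. 2265--2294, 2002.
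\bibitem{LT} Z.~Li and A.~Tewari, ``Sampled fictitious play is Hannan consistent,'' \emph{Games Econ. Behav.}, vol.~109, pp. 401--412, 2018.
\bibitem{LC} D.~S. Leslie and E.~J. Collins, ``Generalised weakened fictitious play,'' \emph{Games Econ. Behav.}, vol.~56, pp. 285--298, 2006.
\bibitem{COP} O.~Candogan, A.~Ozdaglar, and P.~A. Parrilo, ``Dynamics in near-potential games,'' \emph{Games Econ. Behav.}, vol.~82, pp. 66--90, 2013.
\bibitem{APPS} I.~Anagnostides, I.~Panageas, N.~Patris, and T.~Sandholm, ``(Doubly) exponential lower bounds for follow the regularized leader in potential games,'' arXiv:2601.23248, 2026.
\bibitem{HSK} H.~Hassani, M.~Soltanolkotabi, and A.~Karbasi, ``Gradient methods for submodular maximization,'' in \emph{Advances in Neural Information Processing Systems}, 2017.
\bibitem{CGH} B.~Chor, O.~Goldreich, J.~H{\aa}stad, J.~Friedman, S.~Rudich, and R.~Smolensky, ``The bit extraction problem or $t$-resilient functions,'' in \emph{Proc. IEEE FOCS}, 1985, pp. 396--407.
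\bibitem{Yomdin} Y.~Yomdin, ``The geometry of critical and near-critical values of differentiable mappings,'' \emph{Math. Ann.}, vol.~264, pp. 495--515, 1983.
\bibitem{SMK1} B.~Swenson, R.~Murray, and S.~Kar, ``On best-response dynamics in potential games,'' \emph{SIAM J. Control Optim.}, vol.~56, pp. 2734--2767, 2018.
\bibitem{SMK2} B.~Swenson, R.~Murray, and S.~Kar, ``Regular potential games,'' \emph{Games Econ. Behav.}, vol.~124, pp. 432--453, 2020.
\bibitem{Benaim} M.~Bena\"im, ``Dynamics of stochastic approximation algorithms,'' in \emph{S\'eminaire de Probabilit\'es XXXIII}. Springer, 1999, pp. 1--68.
\bibitem{BD} O.~Brandi\`ere and M.~Duflo, ``Les algorithmes stochastiques contournent-ils les pi\`eges?'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~32, pp. 395--427, 1996.
\bibitem{Milnor} J.~Milnor, ``On the Betti numbers of real varieties,'' \emph{Proc. Amer. Math. Soc.}, vol.~15, pp. 275--280, 1964.
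\bibitem{DK} D.~D'Acunto and K.~Kurdyka, ``Bounds for gradient trajectories and geodesic diameter of real algebraic sets,'' \emph{Bull. London Math. Soc.}, vol.~38, pp. 951--965, 2006.
\end{thebibliography}

\end{document}
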